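# Entropy thresholds for the cavity formula in the perceptron model

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the perceptron with Gaussian patterns, a bounded activation $u$ and a small density of constraints, Márquez-Carreras, Rovira and Tindel expressed the magnetization of a spin through Gibbs averages of $u'$. They let the derivatives of $u$ grow at a small, unspecified exponential rate. We find the optimal rates at small density. For general activations, the slope may grow at any rate below half the collision entropy of the Gibbs measure, and there are counterexamples at every larger rate. For a smoothed sign function, the threshold is the Shannon entropy. In the critical window, the formula retains only a random fraction of the true field and picks up a semistable noise of index one.

**Keywords:** spin glasses, perceptron model, cavity method, entropy, semistable laws.

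## 1 Introduction

A formal neuron responds to its input through a step function, whereas the cavity method needs a differentiable response. The usual compromise is to smooth the step on a scale that shrinks with the size of the system. We ask how small this scale can be.

Let $\Sigma_N=\{-1,1\}^N$ and $M=\lfloor\alpha N\rfloor$, and let $(g_{i,k})_{i\ge0,k\ge1}$ be independent standard Gaussian variables. For an activation $u$ with $|u|\le D$, possibly depending on $N$, set
$$S_k(\sigma)=N^{-1/2}\sum_{i=1}^Ng_{i,k}\sigma_i,\qquad H(\sigma)=\sum_{k\le M}u(S_k(\sigma)),\qquad G(\sigma)=\frac{e^{H(\sigma)}}Z .$$
Here $Z$ is the normalizing constant, and $\langle\cdot\rangle$ will denote averages under $G$. Add a spin $\sigma_0$ by changing $S_k$ into $S_k+N^{-1/2}g_{0,k}\sigma_0$, and call $m_N$ its magnetization. The *cavity formula* is the estimate
$$\mathbf E(m_N-\tanh Y_N)^2\le\frac K{\sqrt N},\qquad Y_N=\frac1{\sqrt N}\sum_{k\le M}g_{0,k}\langle u'(S_k)\rangle. \tag{1}$$

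Up to a relabeling and a dilation of $u$ by $(1+1/N)^{1/2}$, this is Proposition 3.1 of Márquez-Carreras, Rovira and Tindel [7], from which they deduce their limit theorem. They prove it under two hypotheses:

- **(H1)** $\alpha$ is small enough in terms of $D$. (We read their condition as $L\alpha e^{LD}\le1$, as in [11].)
- **(H2)** $|u^{(l)}|\le Ke^{c_3N}$ for $l\le12$, where $c_3$ is a small enough constant.

To describe what happens beyond (H2), let $z,\xi$ be independent standard Gaussian variables, with density $\varphi$ and distribution function $\Phi$. Write
$$f=e^u,\qquad \bar w(x)=\mathbf E\,w(x+\sqrt{1-q}\,\xi),\qquad\Lambda=\bar f'/\bar f,$$
where $q\le1/2$ and $r$ solve
$$q=\mathbf E\tanh^2(\sqrt rz),\qquad r=\alpha\rho^2,\qquad\rho^2=\mathbf E\Lambda^2(\sqrt qz).$$
For small $\alpha$ this system is a contraction. The replica symmetric free energy of $u$ is
$$\mathbf E\log2\cosh(\sqrt rz)-\tfrac r2(1-q)+\alpha\mathbf E\log\bar f(\sqrt qz).$$
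Let $p(\beta)$ be this quantity for the activation $\beta u$. It is smooth on $[0,2]$. The Shannon and collision entropies per spin are
$$s_1=p(1)-p'(1),\qquad s_2=2p(1)-p(2).$$

Throughout the paper, $D>0$ and $0<\alpha\le\alpha_0(D)$ are fixed, with $\alpha_0(D)$ small enough.

**Theorem 1.1**

1. *Let $\varepsilon>0$. Then (1) holds, with $K=K(D,\alpha,\varepsilon)$, for every $C^1$ activation such that $|u|\le D$ and $\mathbf Eu'(z)^2\le e^{(s_2(u)-\varepsilon)N}$.*
2. *Let $u$ be a fixed smooth function with bounded derivatives and $\sup|u|<D$, and let $c>s_2(u)/2$. There are smooth functions $u_N\to u$ uniformly, with $|u_N^{(l)}|\le K_le^{lcN}$ for all $l\ge1$, for which $|Y_N|\to\infty$ in probability and $\liminf\mathbf E(m_N-\tanh Y_N)^2>0$.*

By the Landau–Kolmogorov inequality, (H2) gives $|u'|\le Ke^{c_3N/12}$. Thus **the critical value of $c_3$ is $6s_2$**, which tends to $6\log2$ as $\alpha\to0$.

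The smoothed sign function, which motivates (H2) in [7], tolerates about twice this rate and fails in a different way. Let $U$ be nondecreasing and $C^1$, with $U(x)=D\operatorname{sgn}x$ for $|x|\ge1$, and put $\psi=(e^U)'$. Set $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$.

**Theorem 1.2** *Let $m_N,Y_N$ correspond to $u_N=U(\cdot/\delta_N)$, with $0<\delta_N\le1$. Let $G,r,s_1$ correspond to $D\operatorname{sgn}$, and set*
$$\tau_N=\frac{Ns_1+\log\delta_N}{\sqrt N},\qquad\Theta_N=G\{\sigma:G(\sigma)\le\delta_N\}.$$

1. *$\mathbf E(m_N-\tanh Y_N)^2\to0$ if and only if $\tau_N\to+\infty$.*
2. *Assume $\delta_N\le N^{-3}$. Along any subsequence on which $\Theta_N\to\Theta$ in law,*
$$(m_N,Y_N)\to\big(\tanh(\sqrt rz),\ \Theta\sqrt rz+T\big)\quad\text{in law}.$$
*Here $z$ is independent of $(\Theta,T)$. For a constant $\kappa=\kappa(\alpha,D)>0$ and a variable $\omega$ uniform on $\mathbb R/2D\mathbb Z$ and independent of $\Theta$,*
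$$\mathbf E[e^{itT}\mid\Theta,\omega]=\exp\Big(-\kappa I(\Theta)\sum_{\ell\in\omega+2D\mathbb Z}e^{-\ell}\int_{-1}^1\big(1-e^{-t^2e^{2\ell}\psi(x)^2/2}\big)dx\Big). \tag{2}$$
3. *Almost surely, $\Theta=1$ if $\tau_N\to+\infty$, $0<\Theta<1$ if $\tau_N$ is bounded, and $\Theta=0$ if $\tau_N\to-\infty$.*

Beyond the window, the formula therefore predicts zero magnetization, although $r>0$. Inside it, the exponent in (2) is $-|t|$ times a positive periodic function of $\log|t|$. This is a modulated Cauchy law, of the kind met in the St. Petersburg game [8]. It is produced by single configurations, each of exponentially small weight. We do not identify the law of $\Theta$ inside the window.

Let us relate these results to earlier work. Hypotheses such as (H2) come from Talagrand [11], [12, Chapter 9], where the rate is also left unspecified. For the free energy, smoothness was removed at small density in [1], and for bounded activations at every density in [9]. Those results do not control $\langle u'(S_k)\rangle$. Local limit theorems at exponentially small scales were recently obtained in [13] for the energy of mean-field spin glasses. We know of no earlier sharp threshold or critical law for (1).

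Several of our tools are borrowed. The interpolation of Section 2 is Talagrand's, and Section 3 adapts Latała's argument [12, Section 1.4]. Section 4 uses an energy estimate in the spirit of [6]. The counterexample is a random trigonometric polynomial, as in [10]. The cavity proof of the central limit theorem follows the scheme of [5], and factorial moments are used as in [3]. The factor $\Theta$ is analogous to the loss of mass in the critical random energy model [4].

Sections 2 and 3 set up a path that linearizes the constraints one at a time. Section 4 introduces a field that describes $m_N$ for every bounded activation, and Theorem 1.1 follows in Section 5. Section 6 gives a local limit theorem for the energy, which is used in Section 7 to prove Theorem 1.2.

The constant $K$ depends only on $D$ in Sections 2 and 3. Afterwards it may also depend on $\alpha$ and on other fixed data. In the proofs $N$ is large, and $q,r,p$ are computed at density $M/N$, which changes them by $O(1/N)$.

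## 2 Preliminary results

For replicas $\sigma^1,\sigma^2,\dots$, write $R_{ab}=\sigma^a\cdot\sigma^b/N$, $\Delta_{ab}=R_{ab}-q$ and $\nu=\mathbf E\langle\cdot\rangle$. Set $g_k=(g_{i,k})_{1\le i\le N}$. We may assume $q\le10^{-3}$. A random probability measure on $\Sigma_N$ is called *spread* if
$$\nu(|R_{12}|>10^{-3})\le2\exp(-10^{-7}N).$$

We will often use the following fact, obtained by moving the derivatives onto the Gaussian density.

**(G)** If $(X_1,\dots,X_n)$ is Gaussian with covariance between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$, then $\mathbf E\prod w_a^{(j_a)}(X_a)$ is bounded and Lipschitz in the covariance. The constants depend only on $n$, the orders $j_a$ and $\sup|w_a|$.

Let $\hat\sigma$ be either $\sigma/\sqrt N$, or this vector with its last coordinate set to zero. For a standard Gaussian vector $g$, put
$$w[\sigma]=\mathbf E_\xi\,w\big(g\cdot\hat\sigma+\sqrt{1-|\hat\sigma|^2}\,\xi\big),\qquad\hat\Delta_{ab}=\hat\sigma^a\cdot\hat\sigma^b-q.$$
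Given $n$, set $c_{ab}=1$ for $a<b\le n$, $c_{a,n+1}=-n$ for $a\le n$, and $c_{n+1,n+2}=n(n+1)/2$. The other $c_{ab}$ vanish.

**Lemma 2.1** *Consider a spread measure and a random function $\Psi$ of $n\le20$ replicas, jointly independent of $g$, with $|\Psi|\le B$. Let $w_1,\dots,w_n$ be complex Borel functions with $|w_a|\le f$, and let $w_a=f$ for $a>n$. For $1\le d\le4$ and a universal $c_0>0$,*
$$\mathbf E\frac{\langle\Psi\prod_{a\le n}w_a[\sigma^a]\rangle}{\langle f[\sigma]\rangle^n}=\sum_{i<d}\nu\big(\Psi P_i(\hat\Delta)\big)+O\Big(\sum_{a<b\le n+2d}\nu(|\Psi||\hat\Delta_{ab}|^d)+Be^{-c_0N}\Big). \tag{3}$$
*The polynomial $P_i$ is homogeneous of degree $i$ and involves $n+2i$ replicas. Its coefficients are bounded, Lipschitz in the $w_a$ for the uniform norm, and independent of the measure, of $\Psi$ and of the choice of $\hat\sigma$. With all functions evaluated at $\sqrt qz$,*
$$P_0=\mathbf E\prod_a\frac{\bar w_a}{\bar f},\qquad P_1=\sum_{a<b}c_{ab}\hat\Delta_{ab}\,\mathbf E\Big[\frac{\bar w_a'\bar w_b'}{\bar f^2}\prod_{l\ne a,b}\frac{\bar w_l}{\bar f}\Big].$$
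*Moreover,*
$$\mathbf E\log\langle f[\sigma]\rangle=\mathbf E\log\bar f(\sqrt qz)-\tfrac{\rho^2}2\nu(\hat\Delta_{12})+O\big(\nu(\hat\Delta_{12}^2)+e^{-c_0N}\big). \tag{4}$$
*Both expansions also hold when $f$ and all the $w_a$ are replaced by $e^{\rho x}$. In that case, for $\Psi\ge0$, the left side of (3) lies between $\nu(\Psi)/K$ and $K\nu(\Psi)$.*

**Proof:** For $t\in[0,1]$, replace $w[\sigma]$ by
$$w[\sigma]_t=\mathbf E_\xi\, w\Big(\sqrt t\,g\cdot\hat\sigma+\sqrt{(1-t)q}\,z+\sqrt{1-t|\hat\sigma|^2-(1-t)q}\,\xi\Big),$$
and call $J(t)$ the resulting left side of (3). It is smooth for $t<1$.

Differentiate and integrate by parts. Since the total variance is constant, the terms with two new derivatives on the same factor cancel. Thus $J'$ is the sum over $a<b$ of $c_{ab}$ times the same expression, with $\hat\Delta_{ab}$ inserted and $w_a,w_b$ differentiated once. Each new replica brings one more power of the denominator. Iterating and evaluating at $t=0$ gives the $P_i$.

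The denominators are bounded below. Hence $|J^{(d)}(t)|$ is controlled by terms
$$\mathbf E\Big|\Big\langle\Psi Q\prod_a w_a^{(j_a)}[\sigma^a]_t\Big\rangle\Big|,$$
where $Q$ is a monomial of degree $d$ and $\sum j_a=2d$. Apply Schwarz's inequality in $(g,z)$ and double the replicas. If all their overlaps are at most $10^{-3}$ in absolute value, (G) applies. Otherwise use $|w^{(j)}[\sigma]_t|\le K(1-t)^{-j/2}$. The term is then at most
$$K\nu(|\Psi Q|)+KB(1-t)^{-d}\exp(-10^{-7}N/2).$$

The same doubling, with the Lipschitz part of (G), compares the numerators and denominators at times $t$ and $1$ in $L^2$. It gives
$$|J(1)-J(t)|\le KB\big(\sqrt{1-t}+\exp(-10^{-7}N/2)\big).$$
Taylor's formula at $t=1-\exp(-10^{-8}N)$ proves (3). The proof of (4) is identical.

For $e^{\rho x}$, each derivative only produces a factor $\rho$. If $\Psi\ge0$ we get $|J'|\le KJ$. This proves the last assertion and also bounds the remainders. □

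## 3 Definition of the path

When all $w_a=f$, we have $P_0=1$ and $P_1=\rho^2\sum c_{ab}\hat\Delta_{ab}$, exactly as for $e^{\rho x}$. A constraint can therefore be exchanged for a linear one at a second order cost.

A *hybrid model* is one whose Boltzmann weight is a product of $M$ factors, the $k$-th being of one of the types
$$\text{(a) } f(S_k),\qquad\text{(b) } e^{\rho S_k},\qquad\text{(c) } f[\sigma]\,e^{\rho g_{N,k}\sigma_N/\sqrt N}.$$
In (c), we take $g=g_k$ and the last coordinate of $\hat\sigma$ is zero.

A hybrid measure is at most $e^{2DM}$ times a product measure with independent Gaussian fields of variance at most $r$. By Hoeffding's inequality it is spread when $\alpha$ is small. This remains true if factors are deleted.

**Proposition 3.1** *For every Borel $u$ with $|u|\le D$ and every hybrid model, $\nu(e^{c_1N\Delta_{12}^2})\le K$, where $c_1>0$ is universal. For the original model, $|\mathbf E\log Z-Np(1)|\le K$.*

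**Proof:** Start with all factors of type (b), and convert them one at a time. For a conversion to type (c), keep the field on $\sigma_N$ in the reference measure. Take $\Psi=e^{\lambda N\Delta_{12}^2}$ with $0<\lambda\le c_0/8$, and apply (3) with $d=2$ before and after the conversion. The terms $P_0,P_1$ cancel.

All the $\Delta_{ab}$ have the same law, so rearrangement gives $\nu(\Psi\Delta_{ab}^2)\le\nu(\Psi\Delta_{12}^2)$ under the reference measure. With the last assertion of Lemma 2.1, we obtain
$$\nu_{\rm new}(\Psi)\le(1+KN^{-2})\,\nu_{\rm old}\big(\Psi e^{K\Delta_{12}^2}\big).$$
Iterating backwards from $\lambda=c_1=c_0/16$ increases $\lambda$ by at most $K\alpha\le c_1$. In the initial model, the $\sigma_i^1\sigma_i^2$ are independent signs of mean $q$ under $\nu$, so the resulting moment is bounded.

For the free energy, use (4) at each conversion. The linear terms cancel and each remainder is $O(1/N)$. The initial value is $N\mathbf E\log2\cosh(\sqrt rz)$, and each step adds $\mathbf E\log\bar f(\sqrt qz)-\rho^2(1-q)/2$. □

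The overlap bound survives the deletion of a fixed number of factors, with a different constant. Changing one constraint changes $\log Z$ by at most $2D$. The bounded differences inequality, applied to $u$ and $2u$, thus gives $\log Z=Np(1)+O_P(\sqrt N)$ and
$$\mathbf P\Big(\Big|\log\sum_\sigma G(\sigma)^2+Ns_2\Big|>\varepsilon N\Big)\le K_\varepsilon e^{-N/K_\varepsilon}. \tag{5}$$
The same holds with one constraint deleted. Since $\max G\le2^{-N}e^{2DM}$, we also have $\log2-2D\alpha\le s_2\le\log2$.

## 4 Introducing a smoothed field

Let $G_k$ and $\langle\cdot\rangle_k$ refer to the system without constraint $k$. Set
$$\mu_k=\frac{\langle\sigma\rangle_k}{\sqrt N},\qquad\theta_k=g_k\cdot\mu_k,\qquad Y_N^\circ=\frac1{\sqrt N}\sum_kg_{0,k}\Lambda(\theta_k).$$

**Lemma 4.1** *Let $|w|\le e^D$, and let $\Psi:\Sigma_N\to[-1,1]$ depend only on the constraints other than $k$. Then*
$$\mathbf E\big(\langle\Psi w(S_k)\rangle_k-\langle\Psi\rangle_k\bar w(\theta_k)\big)^2\le KN^{-1/2}. \tag{6}$$
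*If $w$ is $C^1$ and $\mathbf Ew'(z)^2<\infty$, then*
$$\mathbf E\big(\langle\Psi w'(S_k)\rangle_k-\langle\Psi\rangle_k\bar w'(\theta_k)\big)^2\le KN^{-1/2}+2\,\mathbf Ew'(z)^2\ \mathbf E\sum_\sigma\Psi(\sigma)^2G_k(\sigma)^2. \tag{7}$$

**Proof:** Expand the square in (7) with two replicas and integrate over $g_k$. Three kernels appear:
$$C(R_{12})=\mathbf E_{g_k}w'(S_k^1)w'(S_k^2),\qquad\mathbf E_{g_k}w'(S_k^1)\bar w'(\theta_k),\qquad\mathbf E_{g_k}\bar w'(\theta_k)^2.$$
The first is Lipschitz on $[-\frac12,\frac12]$ by (G). The other two are Lipschitz in $\sigma^1\cdot\mu_k/\sqrt N$ and $|\mu_k|^2$, by integration by parts, because all derivatives of $\bar w$ are bounded. All three equal $C(q)$ when their arguments equal $q$. By Proposition 3.1, these arguments are within $KN^{-1/2}$ of $q$ in $L^1$.

It remains to consider $C(R_{12})$ when $|R_{12}|>1/2$. If $\sigma^1\ne\pm\sigma^2$, integration by parts gives
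$$|C(R_{12})|\le\frac{K\sup w^2}{1-R_{12}^2}\le KN\sup w^2, \tag{8}$$
and such pairs have exponentially small mass. If $\sigma^1=\pm\sigma^2$, the bound $|C|\le\mathbf Ew'(z)^2$ gives the last term of (7). For (6) the argument is the same, with bounded kernels. □

In particular, $\mathbf E(\langle\Psi\rangle-\langle\Psi\rangle_k)^2\le KN^{-1/2}$.

**Proposition 4.2** *Uniformly over Borel $u$ with $|u|\le D$,*
$$\mathbf E(m_N-\tanh Y_N^\circ)^2\le KN^{-1/2},\qquad\mathbf E\Big(\frac1N\sum_k\Lambda(\theta_k)^2-r\Big)^2\to0.$$

**Proof:** Let $\tilde f(x)=\mathbf Ef(x+N^{-2}\xi)$. The activation $\tilde u=\log\tilde f$ is bounded by $D$ and its derivatives grow polynomially in $N$. So (1) holds for $\tilde u$, by [7]. Since
$$\langle u'(S_k)\rangle=\langle f'(S_k)\rangle_k/\langle f(S_k)\rangle_k, \tag{9}$$
Lemma 4.1 applied to $\tilde u$ gives $\mathbf E(\tilde Y_N-\tilde Y_N^\circ)^2\le KN^{-1/2}$. Here the last term of (7) is exponentially small.

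Now replace $\tilde f$ by $f$ in one constraint at a time. For a spread measure and $|\Psi|\le1$, (G) gives $\mathbf E\langle\Psi(f-\tilde f)(S_k)\rangle_k^2\le KN^{-4}$. Each magnetization thus changes by at most $K/N$ in $L^2$ in total, with or without the spin $\sigma_0$. The same bound follows for $\mu_k$ and $\theta_k$. Also $q$ and $\Lambda$ change by $O(N^{-4})$. This proves the first claim.

By the remark before the proposition, with $\Psi=\sigma_i$, both $\mu_1$ and $\mu_2$ are close in $L^2$ to the barycenter of the system without constraints 1 and 2. Its squared norm is $q+o_P(1)$. Hence $\theta_1,\theta_2$ are asymptotically independent $N(0,q)$ variables. As $\Lambda$ is bounded and Lipschitz, the second claim follows. □

The magnetization is therefore always asymptotically distributed as $\tanh(\sqrt rz)$. Only its representation through $u'$ can fail.

## 5 Proof of Theorem 1.1

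**Part 1.** Let $\Omega_k$ be the event $\sum G_k(\sigma)^2\le e^{-(s_2-\varepsilon/2)N}$. By (5), the complement of $\bigcap\Omega_k$ has exponentially small probability. Relations (6), (7) and (9), with $\Psi=\mathbf 1_{\Omega_k}$, give
$$\mathbf E\,\mathbf 1_{\bigcap\Omega_k}(Y_N-Y_N^\circ)^2\le\frac1N\sum_k\mathbf E\,\mathbf 1_{\Omega_k}\big(\langle u'(S_k)\rangle-\Lambda(\theta_k)\big)^2\le KN^{-1/2}.$$
Proposition 4.2 concludes the proof.

**Part 2.** Fix $c'\in(s_2/2,c)$. For small $\alpha$ we have $c'>0.33$. Let $J=e^{c'N}$, and let $\mathcal P$ be the set of primes in $[J,2J]$, so that $|\mathcal P|\ge J/(KN)$. With independent standard Gaussian coefficients, set
$$w(x)=|\mathcal P|^{-1/2}\sum_{j\in\mathcal P}\big(a_j\cos(jNx)+a_j'\sin(jNx)\big),\qquad u_N=\log(f+N^{-4}w).$$
Bernstein's inequality and a union bound over $O(J)$ points show that $\sup|w|\le N$ with probability tending to one. On that event $|w^{(l)}|\le N(2NJ)^l$, so $u_N$ is well defined and satisfies the required bounds.

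*Step 1: the Fourier transform of the Gibbs measure.* Let $G_1$ correspond to $u$, with $\ell^2$ norm $\|G_1\|$, and define on the torus
$$P(\vartheta)=\|G_1\|^{-1}\sum_\sigma G_1(\sigma)e^{i\vartheta\cdot\sigma}.$$
For uniform $\vartheta$, we have $\mathbf E|P|^2=1$ and $\mathbf E|\nabla P|^2=N$. In one variable, $|ae^{i\vartheta}+be^{-i\vartheta}|^2$ has the law of $(|a|^2+|b|^2)(1+s\cos\vartheta)$ for some $s\in[0,1]$. Convexity in $s$, followed by tensorization with Minkowski's inequality as in [2], gives
$$\mathbf E|P|^{2+2t}\le\big(\mathbf E(1+\cos\vartheta_1)^{1+t}\big)^N,\qquad t>0.$$
Now $\mathbf E[(1+\cos\vartheta_1)\log(1+\cos\vartheta_1)]=1-\log2<0.32$. Taking $t$ small, we see that $h=\min(|P|^2,e^{0.32N})$ satisfies $\mathbf Eh\to1$, uniformly in $G_1$. Also $\mathbf Eh^2\le e^{0.32N}$.

For distinct $j,j'\in\mathcal P$, the covariance of $h(j\vartheta)$ and $h(j'\vartheta)$ is $\sum_{n\ne0}\hat h(j'n)\overline{\hat h(jn)}$. Only frequencies of norm at least $J$ appear, so it is at most
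$$J^{-2}\,\mathbf E|\nabla h|^2\le4NJ^{-2}e^{0.32N}.$$
By Chebyshev's inequality, with probability tending to one,
$$|\mathcal P|^{-1}\sum_{j\in\mathcal P}|P(j\vartheta)|^2\ge\tfrac12. \tag{10}$$
This also holds for $\vartheta=\sqrt Ng_1$ modulo $2\pi$, whose law is within $o(1)$ of uniform in total variation.

*Step 2: conclusion.* Given the patterns, $\langle w'(S_1)\rangle_1$ is a centered Gaussian variable. On (10), its variance is at least $N^2J^2\|G_1\|^2/2$. By (5), $J\|G_1\|$ is exponentially large with high probability.

If $\sup|w|\le N$, passing from $u$ to $u_N$ multiplies each $G_1(\sigma)$ by a factor $1+O(N^{-2})$ that does not depend on $g_1$. By (8) and the diagonal bound, the resulting change in $\langle w'(S_1)\rangle_1$ has second moment over $g_1$ at most $K+KJ^2\|G_1\|^2$. It is therefore negligible.

By (9), $|\langle u_N'(S_1)\rangle|\ge N$ with probability tending to one. Fubini's theorem lets us fix coefficients with $\sup|w|\le N$ for which this remains true. Given $g_1,\dots,g_M$, the variable $Y_N$ is then Gaussian with diverging variance, so $|Y_N|\to\infty$. Proposition 4.2 gives
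$$\liminf\mathbf E(m_N-\tanh Y_N)^2\ge\mathbf E\big(1-|\tanh(\sqrt rz)|\big)^2>0.\qquad\square$$

## 6 A local limit theorem

From now on $u=D\operatorname{sgn}$. Then $\bar f'>0$, so $q,r>0$. Put $e_0=\mathbf E[\overline{fu}/\bar f](\sqrt qz)$. We have $e_0>0$, because tilting by $f$ raises the mean of $u$. The replica symmetric expression is stationary in $(q,r)$, so $p'(1)=\alpha e_0$. In this section, $M$ may be any sequence with $M/N\to\alpha$.

**Proposition 6.1** *The sequence $(\langle H\rangle-Me_0)/\sqrt N$ is tight. There is a constant $v=v(\alpha,D)>0$ such that*
$$\mathbf E\sup_{y\in DM+2D\mathbb Z}\Big|\sqrt N\,G(H=y)-\frac{2D}{\sqrt v}\varphi\Big(\frac{y-\langle H\rangle}{\sqrt{vN}}\Big)\Big|\to0. \tag{11}$$

The proof rests on two lemmas.

**Lemma 6.2** *For $|\lambda|\le\pi/2D$, we have $\mathbf E|\langle e^{i\lambda H}\rangle|^2\le K(1+\sqrt N|\lambda|)^{-3}$.*

**Proof:** We may assume $|\lambda|\ge N^{-1/2}$. Let $\nu_j$ be the hybrid model whose first $j$ factors have type (a) and whose others have type (b). Put
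$$\Psi_j=\exp\Big(i\lambda\sum_{k\le j}\big(u(S_k^1)-u(S_k^2)\big)\Big).$$
For $d\le2$, let $x_d(j)$ be the maximum of $|\nu_j(\Psi_jQ)|$ over monomials $Q$ of degree $d$ in the $\Delta_{ab}$. Set $x_3=N^{-3/2}$ and $x_4=N^{-2}$.

Let $\nu^\circ$ be the model without factor $j+1$. Apply (3) with $w_1=fe^{i\lambda u}$ and $w_2=fe^{-i\lambda u}$, and then with the linear factor, whose polynomials we denote by $P_i^*$. For $Q$ of degree $d$,
$$\nu_{j+1}(\Psi_{j+1}Q)=\sum_{i\le3-d}\nu^\circ(\Psi_jQP_i)+O(N^{-2}),$$
$$\nu_j(\Psi_jQ)=\sum_{i\le3-d}\nu^\circ(\Psi_jQP_i^*)+O(N^{-2}).$$
The second relation is triangular in the degree, so $|\nu^\circ(\Psi_jQ)|\le K\sum_{e\ge d}x_e(j)$.

Given $z$, the ratio $\bar w_1/\bar f$ is the characteristic function of a nondegenerate law on $\{\pm D\}$. Hence $0\le P_0\le1-c_2\lambda^2$ for some $c_2>0$. The coefficients of $P_1-P_0P_1^*$ vanish at $\lambda=0$, so they are $O(|\lambda|)$. Subtracting $P_0$ times the second relation from the first gives
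$$x_d(j+1)\le(1-c_2\lambda^2)x_d(j)+K|\lambda|x_{d+1}(j)+K\sum_{e=d+2}^4x_e(j).$$
For a large constant $B$, the quantity $V=x_0+Bx_1/|\lambda|+B^2x_2/\lambda^2$ therefore satisfies
$$V(j+1)\le(1-c_2\lambda^2/2)V(j)+KN^{-3/2}/|\lambda|.$$
Since $V(0)\le K$, we obtain $x_0(M)\le K(\sqrt N|\lambda|)^{-3}$. □

**Lemma 6.3** *Set $X^a=(H(\sigma^a)-Me_0)/\sqrt N$. Under $\nu$, the vector $(X^1,\dots,X^4)$ converges to a centered Gaussian vector.*

**Proof:** Let $t$ range over a bounded subset of $\mathbb R^4$. Write
$$[\![\Psi]\!]=\nu(\Psi e^{it\cdot X}),\qquad\chi=[\![1]\!],\qquad y_{ab}=[\![\sqrt N\Delta_{ab}]\!].$$
By symmetry, only the $y_{ab}$ with $a<b\le6$ are needed. The factor $e^{it\cdot X}$ amounts to using the weights $w_a=f\exp(it_a(u-e_0)/\sqrt N)$ in the numerator, for $a\le4$. Below, the letter $L$ denotes linear maps whose coefficients are continuous in $M/N$ and bounded in terms of $D$ alone.

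*Step 1: removing a constraint.* By (3) with $d=1$, deleting one factor changes $\chi$ and $y$ by $O(N^{-1/2})$. Next,
$$\partial_{t_a}\chi=iMN^{-1/2}[\![u(S_M^a)-e_0]\!].$$
Apply (3) with $d=2$. By the choice of $e_0$, the term $P_0$ is linear in $t/\sqrt N$ up to $O(1/N)$. Thus
$$\nabla\chi=L(t\chi,y)+O(N^{-1/2}). \tag{12}$$

*Step 2: removing a spin.* Define $[\![\cdot]\!]_j$ in the same way for the hybrid model whose first $j$ factors have type (c) and whose others have type (a). In type (c), the numerator uses $w_a[\sigma]$. Write $\epsilon_a=\sigma_N^a$. Let $\Psi$ be a monomial in the $\epsilon_a$, possibly multiplied by one $\sqrt N\Delta_{ab}$, involving at most ten replicas.

Pass from $j$ to $j+1$ in two moves. First remove $\sigma_N$ from constraint $j+1$. In (3) with $d=4$, this replaces $\Delta_{ab}$ by $\Delta_{ab}-\epsilon_a\epsilon_b/N$, with remainders $O(N^{-2})$. Then add the field on $\sigma_N$. By integration by parts, this adds
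$$\frac{\rho^2}N\sum_{a<b}c_{ab}[\![\Psi\epsilon_a\epsilon_b]\!]+O(N^{-2}),$$
evaluated in the intermediate model, which we expand by (3) as well.

At $t=0$ and $\Delta=0$, the terms of order $1/N$ in the two moves cancel. Keeping the terms linear in $t/\sqrt N$ and $\Delta$, and restoring the deleted factor, we find
$$[\![\Psi]\!]_j-[\![\Psi]\!]_{j+1}=N^{-3/2}\sum_{a<b}[\![\Psi\epsilon_a\epsilon_bL_{ab}(t,\sqrt N\Delta)]\!]_j+O(N^{-2}), \tag{13}$$
where $L_{ab}$ does not depend on $j$. In particular, $[\![\Psi]\!]_j$ is independent of $j$ up to $O(N^{-1/2})$.

At $j=M$, the last spin is decoupled and sees the field $\sqrt rz$. Hence, for every $j$ and up to $O(N^{-1/2})$, a product of $n$ distinct $\epsilon_a$ may be replaced by $\mathbf E\tanh^n(\sqrt rz)$.

By symmetry between sites, $y_{ab}=\sqrt N[\![\epsilon_a\epsilon_b-q]\!]_0$, while $[\![\epsilon_a\epsilon_b-q]\!]_M=0$. Summing (13) over $j$ gives
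$$y=\tfrac MN\,L(t\chi,y)+O(N^{-1/2}).$$
For small $\alpha$ we can solve for $y$. Then (12) becomes $\nabla\chi=\chi\,\Gamma t+o(1)$, locally uniformly, for a constant matrix $\Gamma$. Integrating along rays gives $\chi(t)\to e^{t\cdot\Gamma t/2}$, and Lévy's theorem concludes the proof. □

**Proof of Proposition 6.1:** Let $2v$ be the limiting variance of $X^1-X^2$. The random laws of $X$ under $G$ form a tight sequence. Let $\eta$ be a limit point. Lemma 6.3 and exchangeability give
$$\mathbf E|\hat\eta(t)|^2=e^{-vt^2},\qquad\mathbf E|\hat\eta(t)|^4=e^{-2vt^2}.$$
So $|\hat\eta(t)|^2=e^{-vt^2}$ almost surely. By Cramér's decomposition theorem, $\eta$ is Gaussian with variance $v$.

Proposition 3.1, applied to $u$ and $(1\pm N^{-1/2})u$, gives $\mathbf E\log\langle e^{X^1-X^2}\rangle\le K$. By Jensen's inequality, the variables $\langle e^{\pm(X-\langle X\rangle)}\rangle$ are tight. Thus $\langle X\rangle$ converges jointly to the mean of $\eta$, and
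$$\langle e^{it(X-\langle X\rangle)}\rangle\to e^{-vt^2/2}\quad\text{in probability}.$$
For $|t|\le\pi\sqrt N/2D$, Lemma 6.2 bounds the expected modulus of the left side by $K(1+|t|)^{-3/2}$. This forces $v>0$. Fourier inversion and dominated convergence then give (11). □

## 7 Proof of Theorem 1.2

Write $\delta=\delta_N$. The entropy $\mathcal S_N=\log Z-\langle H\rangle$ equals $Ns_1+O_P(\sqrt N)$, and Proposition 6.1 gives
$$\Theta_N-\Phi\Big(\frac{\mathcal S_N+\log\delta}{\sqrt{vN}}\Big)\to0\quad\text{in probability}. \tag{14}$$
This proves part 3. We turn to part 2, so $\delta\le N^{-3}$.

*Step 1: reduction to a point process.* Let $f_N=e^{u_N}$. In (9), keep $f_N'(S_k)$ and replace every other $f_N$ by $f$, one constraint at a time. These functions agree outside $[-\delta,\delta]$, and $\mathbf E|f_N'(z)|\le K$. Deleting the constraints involved and integrating over their patterns shows that each replacement costs at most $K\delta$ in $L^1$. The total effect on $Y_N$ is $O(N^{3/2}\delta)$. Likewise, $m_N$ may be computed with $u$.

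Call $(k,\sigma)$ a *hit* if $|S_k(\sigma)|\le\delta$, and give it the mark
$$\ell=H(\sigma)-u(S_k(\sigma))-\log(Z\delta\sqrt N),\qquad x=S_k(\sigma)/\delta.$$
We have shown that
$$Y_N=\sum_{\rm hits}g_{0,k}\,e^\ell\psi(x)+o_P(1). \tag{15}$$
All the levels $\ell$ lie in a single coset $\omega_N+2D\mathbb Z$.

*Step 2: high and low levels.* Put $\ell_k(\sigma)=\log(G_k(\sigma)/\delta\sqrt N)$. It is independent of $g_k$, and $|\ell-\ell_k|\le D$. By (11), the largest $G_k$-mass of a level has expectation at most $K/\sqrt N$. For $A>0$, the expected number of hits with $\ell>A$ is therefore at most
$$\frac M{\sqrt N}\,\mathbf E\langle e^{-\ell_k}\mathbf 1_{\ell_k>A-D}\rangle_k\le Ke^{-A}.$$

For the low levels, apply (7) with $w=f_N$ and $\Psi=\mathbf 1_{\ell_k\le-A}$. Its last term is at most
$$K\sqrt N\,\mathbf E\langle e^{\ell_k}\mathbf 1_{\ell_k\le-A}\rangle_k\le Ke^{-A}.$$
Moreover $\langle\Psi\rangle_k-\Theta_N\to0$ in probability, by (6) and because $O(\log N)$ levels carry vanishing mass.

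Let $\chi_A$ be a continuous cutoff with values in $[0,1]$, equal to 1 on $[-A,A]$ and supported in $[-A-1,A+1]$. Since $\psi\ge0$, the low part left out by $\chi_A$ lies, for each $k$, between two sums of the type just estimated. The $g_{0,k}$ are independent of these sums, so
$$Y_N=\Theta_NY_N^\circ+\sum_{\rm hits}g_{0,k}\,e^\ell\psi(x)\chi_A(\ell)+\mathcal R_{N,A}, \tag{16}$$
where $\mathcal R_{N,A}\to0$ in probability as $N\to\infty$ and then $A\to\infty$.

*Step 3: the phase.* Fix $n$, and use primes for the system without constraints $1,\dots,n$. Put $\theta_j'=\langle S_j\rangle'$. For $|\Psi|\le1$ depending only on that system,
$$\Big\langle\Psi\prod_{j\le n}f(S_j)\Big\rangle'-\langle\Psi\rangle'\prod_{j\le n}\bar f(\theta_j')\to0\quad\text{in }L^2.$$
Indeed, as in (6), the two-replica kernel of the square is bounded and vanishes as the overlaps tend to $q$. Since $\log(G/G')$ is bounded, it follows that, in probability,
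$$\frac Z{Z'}-\prod_{j\le n}\bar f(\theta'_j)\to0,\qquad\Theta_N-\Theta_N'\to0. \tag{17}$$

The $\theta_j'$ are asymptotically independent $N(0,q)$ variables, independent of the primed system, and $\log\bar f(\sqrt qz)$ has a density. So each nontrivial Fourier coefficient of $\omega_N$, tested against a continuous function of $\Theta_N$, has a limit superior that decays geometrically in $n$. Letting $n\to\infty$ gives $(\Theta_N,\omega_N)\to(\Theta,\omega)$, with $\omega$ uniform and independent of $\Theta$. The same holds for each primed system.

*Step 4: intermediate levels.* We claim that the marks converge, jointly with $(\Theta_N,\omega_N)$, to a conditionally Poisson process with intensity
$$\kappa I(\Theta)\,e^{-\ell}\,\#(d\ell)\,dx,\qquad\kappa=\frac{2D\alpha\varphi(0)}{\sqrt v}\,\mathbf E\frac1{\bar f(\sqrt{q(1-q)}\,z)}. \tag{18}$$
Here $\#$ is counting measure on $\omega+2D\mathbb Z$, and $x\in[-1,1]$.

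We first truncate. Choose $\varepsilon_N\to0$, with $\varepsilon_N\ge1/N$, bounding both (11) and $\sqrt N\,\mathbf E\max_{|y|\le\sqrt N}G(H=y)$ for every number of constraints in $[M-\sqrt N,M]$. The second quantity tends to zero because $e_0>0$. Let $B_N=\log(1/\varepsilon_N)$, and let $\mathcal E$ be the event that every level has $G$-mass at most $B_N/\sqrt N$.

The largest level masses under $G$ and $G'$ are comparable, with constants depending on $n$. On $\mathcal E$, we may therefore use (11) in a product of $n$ rescaled level masses at a cost $O(B_N^n\varepsilon_N)=o(1)$. At the same cost, we may restrict to primed systems whose level masses are at most $K/\sqrt N$, for which $\mathcal E$ always holds.

Take continuous functions $\Xi,h\ge0$, with $h$ compactly supported, and set
$$F_n=\mathbf E\Big[\Xi(\Theta_N,\omega_N)\mathbf 1_{\mathcal E}\sum\prod_{i\le n}h(\ell^i,x^i)\Big].$$
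The sum runs over ordered $n$-tuples of hits with distinct constraints. By symmetry, take these constraints to be $1,\dots,n$. Put $\ell'=\log(G'/\delta\sqrt N)$, so that $\sum_\sigma(\cdot)=\langle e^{-\ell'}\cdot\rangle'/\delta\sqrt N$. Let $\hat{\mathbf E}$ denote expectation over $g_1,\dots,g_n$ given $S_i(\sigma^i)=\delta x^i$ for all $i$. Up to a factor $1+o(1)$, $F_n$ equals
$$(\alpha\varphi(0))^nN^{n/2}\int_{[-1,1]^n}\mathbf E\Big\langle e^{-\sum_i\ell'(\sigma^i)}\,\hat{\mathbf E}\Big[\Xi\mathbf 1_{\mathcal E}\prod_ih(\ell'(\sigma^i)+d_i,x^i)\Big]\Big\rangle'dx, \tag{19}$$
where the shifts $d_i=\sum_{j\le n,\,j\ne i}u(S_j(\sigma^i))-\log(Z/Z')$ are bounded.

Call $(\sigma^1,\dots,\sigma^n)$ *typical* if, after adding two replicas from $G'$, all overlaps are within $N^{-1/4}$ of $q$ with conditional probability at least $1-1/N$. By Proposition 3.1, the other tuples contribute $o(1)$ to (19).

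Uniformly over typical tuples, under $\hat{\mathbf E}$ the $\theta_j'$ converge to independent $N(0,q(1-q))$ variables. This is the law of $\sqrt qz$ given $\sqrt qz+\sqrt{1-q}\,\xi=0$. Jointly, for $i\ne j$, the field $S_j(\sigma^i)$ converges to $\theta_j'+\sqrt{1-q}\,\xi_{ij}$ with independent $\xi_{ij}$. The fields of the two added replicas behave in the same way. The proof of (17) therefore applies under $\hat{\mathbf E}$.

This limiting law does not depend on the tuple, so we can sum over levels by (11) and (14). The $i$-th replica, with its factor $\sqrt N$, contributes
$$\frac{2D}{\sqrt v}\,I(\Theta_N')\,e^{d_i}\sum_{\ell\in\omega_N+2D\mathbb Z}e^{-\ell}h(\ell,x^i).$$
Averaging over the $\xi_{ij}$ turns $\prod e^{d_i}$ into $\prod\bar f(\theta_i')^{-1}$. By Step 3, the primed phase is asymptotically uniform. Hence $\omega_N$ becomes independent of $\Theta'_N$ and of the $\theta_j'$. Thus $F_n$ converges to the corresponding factorial moment of (18).

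It remains to exclude the event $\mathcal D$ that some constraint has two hits in the support of $h$. Its contribution to $F_n$ is bounded by a similar sum with one or two more hits, in which exactly one constraint is repeated. On $\mathcal E$, each hit costs at most $KB_N/N$, and each distinct constraint can be chosen in at most $M$ ways. Let $R$ be the overlap of the two configurations sharing a constraint.

- If $|R|\le1/2$, the joint density of their fields is bounded, and the contribution is $O(B_N^{n+2}/N)$.
- If $1/2<|R|<1$, that density is $O(\sqrt N)$, and such pairs have exponentially small mass.
- If $R=-1$, the identity $H(-\sigma)=-H(\sigma)$ forces both energies to be bounded. The contribution is $O(B_N^n\varepsilon_N)$.

All three bounds vanish, including for $n=0$. Outside $\mathcal D$, the sum in $F_n$ runs over all tuples of distinct hits in the support of $h$. The intensity (18) is bounded on compact sets, so the method of moments proves the claim.

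*Step 5: conclusion.* The number of hits in (16) is tight. Removing their constraints from $Y_N^\circ$ changes it by $o_P(1)$. Given $g_1,\dots,g_M$, what remains is Gaussian and independent of the $g_{0,k}$ attached to these hits. Its variance tends to $r$ by Proposition 4.2, which also gives $m_N-\tanh Y_N^\circ\to0$.

Let $N\to\infty$ and then $A\to\infty$. The sum in (16) converges to the sum of $e^\ell\psi(x)$ over the process (18), each term multiplied by an independent standard Gaussian variable. The exponential formula for Poisson processes gives (2), which proves part 2.

For part 1, Theorem 1.1 covers the indices with $\delta_N>N^{-3}$, along which $\tau_N\to+\infty$. For the other indices we use parts 2 and 3. If $\tau_N\to+\infty$, then $\Theta=1$ and $T=0$, so the error tends to zero. Otherwise $\Theta<1$ almost surely along some subsequence. Since $r>0$ and $z$ is independent of $(\Theta,T)$, we then have $\Theta\sqrt rz+T\ne\sqrt rz$ almost surely, and the error has a positive limit along that subsequence. □
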